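# Horizon- and stiffness-independent convergence of differential-inequality bounds for nonlinear single-reactant kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract** Global dynamic optimization needs enclosures of the solutions of ordinary differential equations (ODEs) that shrink quickly with the parameter box. In the analysis of Schaber, Scott, and Barton (*J. Glob. Optim.* 73:113–151, 2019), the convergence prefactor depends on the rate constants and, unless a logarithmic norm is negative, grows with time. We remove both dependences for networks of $n$ species in which each rate of mass transfer depends only on the donor species, with kinetic order in a fixed interval $[\alpha,\beta]\subset(0,\infty)$. Harrison's method is applied to the $2^n-1$ partial sums of the states. For a fixed initial state and a parameter box of relative width $\theta\le1$, the resulting bounds have width at most $C(n,\alpha,\beta)\,\theta$ times the sum of the initial and current mass, at every time. No stability or reversibility is assumed. Among closed mass-action networks, the single-reactant condition exactly characterizes those whose uniform convergence survives the addition of first-order reactions. No uniform order above one holds for the whole class, even for convex relaxations. The proof rests on a general theorem: along any flow that is nonexpansive in a polyhedral norm, arc length is at most a constant times chord length. The constants obtained are very large, but the bounding method does not use them.

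**Keywords** deterministic global optimization · convergence-order analysis · differential inequalities · reaction networks · nonexpansive flows

**Mathematics Subject Classification** 34A40 · 47H20 · 65L70 · 90C26 · 92E20

## 1 Introduction

Fitting a kinetic model to data, or certifying a reactor against uncertainty in its rate constants, leads to a nonconvex optimization problem with ODEs embedded. Deterministic algorithms for such problems enclose the ODE solution over a box of parameters and subdivide the box until the enclosure is tight. The number of boxes is governed by the order at which the enclosures converge and by the prefactor in that convergence [2, 21].

Enclosures are often computed from an auxiliary system of ODEs. Harrison's method [5] gives interval bounds with first-order convergence [20]. It has been sharpened using conservation laws [15], polyhedral sets [6], and redundant state variables [17], and it has been extended to convex relaxations [16]. Schaber, Scott, and Barton [14] proved second-order convergence of these relaxations and showed that the growth of the prefactor with time can matter as much as the order. Their prefactor stays bounded if a certain logarithmic norm is negative, which requires a strictly diagonally dominant Jacobian. A network that conserves mass has a singular Jacobian. Even for $A\rightleftharpoons B$, Harrison's bounds diverge, and faster reactions make them diverge sooner.

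Other results on long horizons also depend on the particular system. The integrator of Houska et al. [8] remains stable for all time near an asymptotically stable equilibrium or periodic orbit, provided that the uncertainty is small enough. For linear networks, the relative sensitivity of the *steady state* is bounded in terms of the number of species alone [12, 13, 19]. The transient estimates in [22, 23] involve either the rate of approach to equilibrium or the expected number of reaction events. For nonlinear networks, we know of no earlier estimate that is independent of both the horizon and the rate constants.

In this article, we ask which networks admit such estimates and which method attains them. There are three answers.

1. Suppose that each transfer rate depends only on its donor species, with kinetic order between two positive constants. Then an explicit system of $2(2^n-1)$ auxiliary ODEs has first-order convergence in the relative width of the parameter box. Per unit mass, the prefactor depends only on $n$ and the range of orders (Theorem 4.6). The bounds are also valid for parameters that vary in time within the box.
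2. A closed mass-action network and all of its extensions by first-order reactions admit uniformly convergent bounds if and only if no reaction has two distinct reactant species (Theorem 5.2). When the condition fails, some extension defeats every bounding method.
3. For every $\gamma>1$, there is a network of dimerizations and first-order steps for which no convex relaxations converge uniformly with order $\gamma$ (Theorem 5.3).

The main tool concerns the borderline case in which a logarithmic norm is only nonpositive. Bounded solutions of analytic systems that are nonexpansive in a polyhedral norm are known to approach the equilibria [1, 3, 10]. We prove, without analyticity, that the length of every solution arc is at most a constant times the distance between its endpoints (Theorem 4.5). The constant depends only on the norm.

Section 2 collects preliminaries, and Section 3 states the problem. Section 4 defines the method and proves its convergence. Section 5 establishes the limits of uniform convergence. Examples and a consequence for branch-and-bound are given in Section 6, and Section 7 concludes. The length theorem is proved in Appendix A.

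## 2 Preliminaries

Vector inequalities are componentwise. The width of an interval $X=[\mathbf x^L,\mathbf x^U]$ is $w(X)\equiv\|\mathbf x^U-\mathbf x^L\|_\infty$, and $z_+\equiv\max\{z,0\}$.

### 2.1 A comparison theorem

A map $\mathbf F:\mathbb R^m\to\mathbb R^m$ is *quasi-monotone* if each $F_a(\mathbf z)$ is nondecreasing in $z_b$ for all $b\ne a$. We use the following form of the Kamke–Müller theorem.

**Lemma 2.1.** *Let $\mathbf F$ be locally Lipschitz and quasi-monotone. Let $\mathbf u,\mathbf v:[0,T]\to\mathbb R^m$ be absolutely continuous, with $\mathbf u(0)\le\mathbf v(0)$. If $\dot{\mathbf u}\le\mathbf F(\mathbf u)$ and $\dot{\mathbf v}\ge\mathbf F(\mathbf v)$ almost everywhere, then $\mathbf u\le\mathbf v$ on $[0,T]$.*

*Proof.* Let $d\equiv\max_a(u_a-v_a)_+$. Where $d>0$, we have $\mathbf u\le\mathbf v+d\mathbf 1$ with equality in some component $a$. At almost every such time, $\dot d\le F_a(\mathbf v+d\mathbf 1)-F_a(\mathbf v)\le Ld$ for a Lipschitz constant $L$. Gronwall's inequality gives $d=0$. $\square$

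### 2.2 Nonexpansive curves and polyhedral norms

**Definition 2.2.** A norm on $\mathbb R^n$ is *polyhedral with $N$ functionals* if $\|\mathbf z\|=\max_{1\le a\le N}\ell_a(\mathbf z)$ for linear functionals $\ell_1,\dots,\ell_N$.

The $\infty$-norm has $N=2n$, and the 1-norm has $N=2^n$.

**Definition 2.3.** A continuously differentiable curve $\mathbf x:[0,\infty)\to\mathbb R^n$ is *nonexpansive* if $s\mapsto\|\mathbf x(s+h)-\mathbf x(s)\|$ is nonincreasing for every $h\ge0$.

The speed $\|\dot{\mathbf x}\|$ of such a curve is nonincreasing. If the distance between any two solutions of an autonomous ODE is nonincreasing, then every solution on $[0,\infty)$ is a nonexpansive curve. This holds, for example, on a convex invariant domain where the Jacobian has nonpositive logarithmic norm.

## 3 Problem statement

Let $x_i$ be the mass of species $i\in\{1,\dots,n\}$, and let the index $0$ denote the surroundings. Each *transfer* $r\in\{1,\dots,n_p\}$ moves mass from a donor $i_r$ to a recipient $j_r\ne i_r$. Consider

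$$\dot{\mathbf x}=\sum_{r=1}^{n_p}p_r\,g_r(x_{i_r})\,(\mathbf e_{j_r}-\mathbf e_{i_r}),\qquad \mathbf x(0)=\mathbf x_0\ge\mathbf 0,\tag{3.1}$$

where $\mathbf e_i$ is the $i$th unit vector and $\mathbf e_0\equiv\mathbf 0$. A transfer with $i_r=0$ is a *feed*. For a feed, the factor $g_r(\cdot)$ is always read as $1$.

**Assumption 3.1.** There are constants $0<\alpha\le\beta$ such that, for every transfer other than a feed, $g_r:[0,\infty)\to[0,\infty)$ is locally Lipschitz and

$$\lambda^\alpha g_r(z)\le g_r(\lambda z)\le\lambda^\beta g_r(z),\qquad\forall z\ge0,\ \lambda\ge1.\tag{3.2}$$

It follows that $g_r$ is nondecreasing and $g_r(0)=0$. We set $g_r(z)\equiv0$ for $z<0$. The assumption holds for any positive combination of powers $z^a$ with $a\in[\alpha,\beta]$. Transfers from the same donor may have different orders, and the graph of the network is arbitrary.

Let $P=[\mathbf p^L,\mathbf p^U]$ with $\mathbf p^L>\mathbf 0$, and let $X_0=[\mathbf x_0^L,\mathbf x_0^U]$ with $\mathbf x_0^L\ge\mathbf 0$. A solution of (3.1) is *admissible* if $\mathbf x_0\in X_0$ and $\mathbf p$ is a measurable function of time with values in $P$. It is a *reference solution* if, in addition, $\mathbf p$ is constant.

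**Lemma 3.2.** *Under Assumption 3.1, admissible solutions exist on $[0,\infty)$ and are nonnegative. Reference solutions are nonexpansive in the 1-norm. If there are no feeds, then $\|\mathbf x(t)\|_1\le\|\mathbf x_0\|_1$.*

*Proof.* These facts are standard for compartmental systems [9]. We have $\dot x_i\ge0$ whenever $x_i\le0$, and $\sum_i\dot x_i$ is at most the total feed rate. This proves the first and last claims. For two solutions with the same constant $\mathbf p$, write $g_r(x_{i_r})-g_r(\tilde x_{i_r})=c_r(t)(x_{i_r}-\tilde x_{i_r})$ with $c_r\ge0$ locally bounded. The difference $\mathbf x-\tilde{\mathbf x}$ then solves a linear system whose matrix has nonnegative off-diagonal entries and nonpositive column sums. The logarithmic 1-norm of this matrix is nonpositive, so $\|\mathbf x-\tilde{\mathbf x}\|_1$ is nonincreasing. $\square$

Multiplying all parameters by a constant only rescales time. An estimate that holds for all times and all rate constants must therefore measure boxes on a relative scale.

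**Definition 3.3.** The *relative width* of $P$ is $\theta(P)\equiv\max_r\ln(p_r^U/p_r^L)$.

Since $\theta(P)\le w(P)/\min_rp_r^L$, a bound of order $\gamma$ in $\theta(P)$ implies convergence of order $\gamma$ in the sense of [14] on any fixed box of positive parameters.

For a fixed $\mathbf x_0$, *state bounds* are intervals $X^B(t,P)$ containing $\mathbf x(t,\mathbf p)$ for every constant $\mathbf p\in P$. *State relaxations* are a convex underestimator $\mathbf x^{cv}(t,P,\cdot)$ and a concave overestimator $\mathbf x^{cc}(t,P,\cdot)$ of $\mathbf x(t,\cdot)$ on $P$. The next definition applies to any network without feeds, including those of Section 5.

**Definition 3.4 (Uniform convergence).** State bounds *converge uniformly* if there is a function $\omega$ with $\omega(\theta)\to0$ as $\theta\to0$ such that

$$w(X^B(t,P))\le\omega(\theta(P))\,\|\mathbf x_0\|_1$$

for all $t\ge0$, all $\mathbf x_0\ge\mathbf 0$, and all boxes $P$ of positive parameters. They converge uniformly *with order $\gamma$* if one can take $\omega(\theta)=\tau\theta^\gamma$. The same terms are used for state relaxations, with $\sup_{\mathbf p\in P}\|\mathbf x^{cc}-\mathbf x^{cv}\|_\infty$ on the left.

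Our aim is to decide when uniform convergence is possible and to attain it with an auxiliary ODE system.

## 4 Convergence of state bounds

Assumption 3.1 is in force throughout this section.

### 4.1 A method for generating state bounds

For $S\subset\{1,\dots,n\}$, define the *lump* $x(S)\equiv\sum_{i\in S}x_i$. Transfers inside $S$ cancel from the balance for $x(S)$, however fast they are. Let

$$\mathrm{in}(S)\equiv\{r:i_r\notin S,\ j_r\in S\},\qquad\mathrm{out}(S)\equiv\{r:i_r\in S,\ j_r\notin S\}.$$

For a vector $\mathbf y$ indexed by the nonempty sets $S$, with the convention $y_\emptyset\equiv0$, define

$$F_S(\mathbf y;\mathbf a,\mathbf b)\equiv\sum_{r\in\mathrm{in}(S)}a_r\,g_r\big(y_{S\cup\{i_r\}}-y_S\big)-\sum_{r\in\mathrm{out}(S)}b_r\,g_r\big(y_S-y_{S\setminus\{i_r\}}\big).$$

The lumps $y_S=x(S)$ of a solution of (3.1) satisfy $\dot{\mathbf y}=\mathbf F(\mathbf y;\mathbf p,\mathbf p)$. Each donor mass has been written as a difference involving $y_S$ itself. With this choice, $\mathbf F(\cdot;\mathbf a,\mathbf b)$ is quasi-monotone for all $\mathbf a,\mathbf b\ge\mathbf 0$, and Harrison's method for the lumps splits into two independent systems. Put $\mathbf F^U\equiv\mathbf F(\cdot;\mathbf p^U,\mathbf p^L)$ and $\mathbf F^L\equiv\mathbf F(\cdot;\mathbf p^L,\mathbf p^U)$.

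**Definition 4.1 (Lumped bounding system).** Let $\mathbf y^U$ and $\mathbf y^L$ solve

$$\dot{\mathbf y}^U=\mathbf F^U(\mathbf y^U),\quad y_S^U(0)=x_0^U(S),\qquad\dot{\mathbf y}^L=\mathbf F^L(\mathbf y^L),\quad y_S^L(0)=x_0^L(S).$$

The resulting state bounds are $X_i^B(t,P)\equiv[y_{\{i\}}^L(t),y_{\{i\}}^U(t)]$.

This is an instance of bounding with redundant variables [17], or with a fixed family of polyhedral directions [6]. Its distinguishing features are the use of all lumps and the particular expression for their derivatives.

**Example 4.2.** The gas-oil cracking model $\dot x_1=-(p_1+p_3)x_1^2$, $\dot x_2=p_1x_1^2-p_2x_2$ is a standard test problem [4]. Writing $u_S$ for $y^U_S$, its upper bounding system is

$$\begin{aligned}\dot u_1&=-(p_1^L+p_3^L)\,u_1^2,\\ \dot u_2&=p_1^U(u_{12}-u_2)_+^2-p_2^Lu_2,\\ \dot u_{12}&=-p_3^L(u_{12}-u_2)_+^2-p_2^L(u_{12}-u_1)_+.\end{aligned}$$

**Theorem 4.3.** *Every admissible solution satisfies $y_S^L(t)\le x(S)(t)\le y_S^U(t)$ for all $S$, for as long as the respective bounds exist.*

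*Proof.* Its lumps satisfy $\mathbf F^L(\mathbf y)\le\dot{\mathbf y}\le\mathbf F^U(\mathbf y)$ almost everywhere. Apply Lemma 2.1 twice. $\square$

### 4.2 Convergence-order results

We first bound the width by the distance that a reference solution travels. Neither elapsed time nor the rate constants appear in the estimate. Define

$$\kappa_0\equiv0,\qquad\alpha\kappa_{m+1}\equiv\beta\kappa_m+2,\qquad\kappa\equiv\max\{1,\alpha\}\,\kappa_{2^n-1}.\tag{4.1}$$

The sequence $\kappa_m$ is increasing. Rank-dependent weights of a related kind are used for cut-balanced consensus systems in [7].

**Proposition 4.4.** *The lumped bounding system has a solution on $[0,\infty)$. Let $\mathbf x$ be any reference solution, and put $\theta\equiv\theta(P)$, $\eta\equiv e^{\kappa\theta}-1$, and $\delta\equiv\|\mathbf x_0^U-\mathbf x_0^L\|_1$. Then, for all $S$ and $t\ge0$, both $y_S^U(t)-x(S)(t)$ and $x(S)(t)-y_S^L(t)$ are at most*

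$$\delta+\eta\Big(\|\mathbf x(t)\|_1+2^n\int_0^t\|\dot{\mathbf x}(s)\|_1\,ds\Big).\tag{4.2}$$

*Proof.* We construct a supersolution of the upper system and a subsolution of the lower one. Let $y_S(t)$ be the lumps of the reference solution, and define

$$\nu_t(z)\equiv\#\{T\subset\{1,\dots,n\}:y_T(t)>z\}\quad(z\ge0),\qquad\rho(t)\equiv\delta+2^n\eta\int_0^t\|\dot{\mathbf x}\|_1\,ds.$$

For nonempty $S$, set

$$\overline y_S(t)\equiv\int_0^{y_S(t)}e^{\theta\kappa_{\nu_t(z)}}\,dz+\rho(t),\qquad\underline y_S(t)\equiv\int_0^{y_S(t)}e^{-\theta\kappa_{\nu_t(z)}}\,dz-\rho(t).$$

*Step 1: the vector fields.* Fix $t$ and $S\neq\emptyset$, and let $m\equiv\nu_t(y_S)$. Neither $S$ nor $\emptyset$ is counted in $m$, so $m\le2^n-2$. For $z\ge y_S$ we have $\nu_t(z)\le m$. For $0\le z<y_S$ we have $\nu_t(z)\ge m+1$, because $S$ is then counted as well. Hence

$$\overline y_{S\cup\{i\}}-\overline y_S\le e^{\theta\kappa_m}x_i\quad(i\notin S),\qquad\overline y_S-\overline y_{S\setminus\{i\}}\ge e^{\theta\kappa_{m+1}}x_i\quad(i\in S).\tag{4.3}$$

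When $S=\{i\}$, the second inequality also uses $\rho\ge0$. By (4.1), we may define

$$\lambda\equiv e^{\theta(\beta\kappa_m+1)}=e^{\theta(\alpha\kappa_{m+1}-1)}\in[1,1+\eta].$$

The reference parameter satisfies $p_r^U\le e^\theta p_r$ and $p_r^L\ge e^{-\theta}p_r$. By (3.2) and (4.3), every inflow term of $F_S^U(\overline{\mathbf y})$, including any feed, is at most $\lambda$ times the corresponding reference flow. Every outflow term is at least $\lambda$ times the corresponding reference flow. Since the factor is the same for both,

$$F_S^U(\overline{\mathbf y})\le\lambda\dot y_S\le\dot y_S+\eta\|\dot{\mathbf x}\|_1.\tag{4.4}$$

Similarly,

$$\underline y_{S\cup\{i\}}-\underline y_S\ge e^{-\theta\kappa_m}x_i\quad(i\notin S),\qquad\underline y_S-\underline y_{S\setminus\{i\}}\le e^{-\theta\kappa_{m+1}}x_i\quad(i\in S).$$

Thus every inflow term of $F_S^L(\underline{\mathbf y})$ is at least $\lambda^{-1}$ times its reference value, and every outflow term is at most $\lambda^{-1}$ times its reference value. This gives

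$$F_S^L(\underline{\mathbf y})\ge\lambda^{-1}\dot y_S\ge\dot y_S-\eta\|\dot{\mathbf x}\|_1.\tag{4.5}$$

*Step 2: the time derivatives.* Write $\overline y_S=y_S+\phi_S+\rho$, where

$$\phi_S(t)=\int_0^\infty\mathbf 1_{\{z<y_S(t)\}}\big(e^{\theta\kappa_{\nu_t(z)}}-1\big)\,dz.$$

The integrand takes values in $[0,\eta]$. Its values at two times $t$ and $t'$ agree unless $z$ lies between $y_T(t)$ and $y_T(t')$ for some nonempty $T$. Therefore

$$|\phi_S(t)-\phi_S(t')|\le(2^n-1)\,\eta\,\|\mathbf x(t)-\mathbf x(t')\|_1.$$

So $\overline y_S$ is locally Lipschitz, and almost everywhere

$$\dot{\overline y}_S\ge\dot y_S-(2^n-1)\eta\|\dot{\mathbf x}\|_1+2^n\eta\|\dot{\mathbf x}\|_1\ge F_S^U(\overline{\mathbf y}),$$

by (4.4). The numbers $1-e^{-\theta\kappa_m}$, $m<2^n$, also lie in $[0,\eta]$. The same argument with (4.5) therefore gives $\dot{\underline y}_S\le F_S^L(\underline{\mathbf y})$ almost everywhere.

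*Step 3: comparison.* The choice $\rho(0)=\delta$ ensures that $\underline{\mathbf y}(0)\le\mathbf y^L(0)$ and $\mathbf y^U(0)\le\overline{\mathbf y}(0)$. Lemma 2.1 and Theorem 4.3 give

$$\underline{\mathbf y}\le\mathbf y^L\le\mathbf y\le\mathbf y^U\le\overline{\mathbf y}$$

on the intervals of existence. Hence $\mathbf y^L$ and $\mathbf y^U$ cannot escape in finite time. Finally, $\overline y_S-y_S$ and $y_S-\underline y_S$ are at most $\eta y_S+\rho$, which proves (4.2). $\square$

It remains to bound the length in (4.2) without reference to the rate constants. The next theorem does so for a much wider class of ODEs.

**Theorem 4.5.** *Let $\|\cdot\|$ be a polyhedral norm with $N$ functionals. Every curve that is nonexpansive in this norm satisfies*

$$\int_s^t\|\dot{\mathbf x}(\sigma)\|\,d\sigma\le\Lambda_N\,\|\mathbf x(t)-\mathbf x(s)\|,\qquad\forall\,0\le s\le t,$$

*where $\Lambda_N\equiv(17300\,N^4)^{2^N+1}$. In particular, a bounded nonexpansive curve has finite length and converges.*

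*Proof.* See Appendix A. $\square$

The statement is false for the Euclidean norm, as a uniform rotation shows. We can now prove the main result.

**Theorem 4.6.** *Under Assumption 3.1, there is a constant $C$ depending only on $n$, $\alpha$, and $\beta$ with the following property. For every $P$ with $\theta(P)\le1$, every $X_0$, and every reference solution $\mathbf x$, the lumped bounding system encloses all admissible solutions and satisfies*

$$w(X^B(t,P))\le2\|\mathbf x_0^U-\mathbf x_0^L\|_1+C\,\theta(P)\big(\|\mathbf x(0)\|_1+\|\mathbf x(t)\|_1\big),\qquad\forall t\ge0.\tag{4.6}$$

*If there are no feeds and $X_0=\{\mathbf x_0\}$, these bounds, intersected with $[0,\|\mathbf x_0\|_1]^n$, converge uniformly with order one.*

*Proof.* By Lemma 3.2, Theorem 4.5 applies to $\mathbf x$ in the 1-norm with $N=2^n$. Hence

$$\int_0^t\|\dot{\mathbf x}\|_1\,ds\le\Lambda_N\big(\|\mathbf x(0)\|_1+\|\mathbf x(t)\|_1\big).$$

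By convexity, $e^{\kappa\theta}-1\le(e^\kappa-1)\theta$ for $\theta\le1$. Theorem 4.3 and Proposition 4.4 now give the first claim with $C=2(e^\kappa-1)(1+2^n\Lambda_N)$.

Without feeds, $\|\mathbf x(t)\|_1\le\|\mathbf x_0\|_1$, so the width is at most $2C\theta(P)\|\mathbf x_0\|_1$ when $\theta(P)\le1$. When $\theta(P)>1$, the intersected bounds have width at most $\|\mathbf x_0\|_1\le\theta(P)\|\mathbf x_0\|_1$. $\square$

**Remark 4.7.** Because admissible parameters may vary in time, (4.6) is also a robustness theorem for (3.1). No relative perturbation of the rates of size $\theta$, whether constant, periodic, or chosen by feedback, moves the state by more than $O(\theta)$ times the mass. With feeds, the estimate is uniform in time whenever the reference solution is bounded.

**Remark 4.8.** In control parameterization, the box is piecewise constant in time, with $K$ pieces of relative width at most $\theta\le1$. Take a reference parameter that is constant on each piece. The proof of Proposition 4.4 is unchanged, and Theorem 4.5 applies on each piece. Thus (4.6) holds with its last term replaced by $2KC\theta\max_{s\le t}\|\mathbf x(s)\|_1$.

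## 5 Limits of uniform convergence

The results of this section concern the exact solutions, so they apply to every method of computing bounds or relaxations.

### 5.1 Characterization of mass-action networks

**Definition 5.1.** A *closed mass-action network* consists of species $X_i$ with molar masses $M_i>0$ and finitely many reactions $\sum_ia_iX_i\to\sum_ib_iX_i$. The $a_i$ are nonnegative integers, the yields $b_i$ are nonnegative reals, $\mathbf a\ne\mathbf b$, and $\sum_iM_ia_i=\sum_iM_ib_i$. A reaction proceeds at rate $k\prod_ic_i^{a_i}$, where the $c_i$ are concentrations, and its *reactants* are the species with $a_i\ge1$. The parameters are the rate constants, and the states are $x_i=M_ic_i$. A *first-order extension* is obtained by adding finitely many (possibly no) species and reactions of the form $X_i\to(M_i/M_j)X_j$.

**Theorem 5.2.** *For a closed mass-action network, the following are equivalent.*

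1. *Every reaction has exactly one reactant species, of any multiplicity.*
2. *Every first-order extension has state bounds that converge uniformly with order one.*
3. *Every first-order extension has state bounds that converge uniformly.*

*Proof.* (1 ⇒ 2). Condition 1 passes to extensions. By conservation of mass, a reaction $aX_i\to\sum_jb_jX_j$ amounts to a transfer from $i$ to each $j\ne i$ with $b_j>0$, at the rate $kb_jM_j(x_i/M_i)^a$. The network thus has the form (3.1) without feeds, with $\alpha=1$ and $\beta$ equal to the largest multiplicity. Each $p_r$ is a fixed positive multiple of a rate constant, so relative widths are preserved. Theorem 4.6 applies.

(2 ⇒ 3) is immediate.

(3 ⇒ 1). Suppose that some reaction has at least two reactants. State bounds on the box spanned by two parameter vectors contain both solutions. It therefore suffices to find one extension in which arbitrarily small relative changes of the rate constants move the state by a fixed amount, from initial states of bounded mass. Solutions at a fixed time depend continuously on the rate constants, so we may set the constants of all other original reactions to zero.

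After rescaling $k$, the chosen reaction contributes $R\,\mathbf v$ to $\dot{\mathbf x}$, where

$$R=k\prod_ix_i^{a_i},\qquad\sum_iv_i=0,\qquad\sum_i(v_i)_+=1.$$

Let $\mathcal C\equiv\{i:v_i<0\}$. This set is nonempty and consists of reactants. We will use the fact that multiplying all rate constants by $t_2/t_1$ replaces $\mathbf x(t_1)$ by $\mathbf x(t_2)$.

*Case 1: some reactant $A$ has $v_A>0$.* No extension is needed. Take $k=1$, $x_A(0)=\varepsilon$, and all other initial masses equal to $1$. Then $\mathbf x=\mathbf x_0+\xi\mathbf v$, where

$$\dot\xi=\prod_i(x_{0,i}+v_i\xi)^{a_i},\qquad\xi(0)=0.$$

Let $t_1$ and $t_2$ be the times at which $\xi=1/4$ and $\xi=1/2$. For $\xi\le1/2$, every mass other than $x_A$ lies in $[1/2,3/2]$. Since $a_A\ge1$, we have $t_1\to\infty$ as $\varepsilon\to0$, while $t_2-t_1$ stays bounded. Thus $t_2/t_1\to1$, although $\|\mathbf x(t_2)-\mathbf x(t_1)\|_1=1/2$.

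In the remaining cases, no *product*, meaning a species with $v_j>0$, is a reactant. Add a first-order reaction from each product to each $i\in\mathcal C$, with rate constant $|v_i|$. Let $q$ be the total mass of the products. Reactants outside $\mathcal C$ have $v_i=0$, and we start them at mass $1$.

*Case 2: $\mathcal C=\{B\}$.* There is another reactant $A$, and $v_A=0$. Add a reaction from $A$ to a new inert species, with rate constant $1$. Take $x_B(0)=0$, $q(0)=1$, and $k=e^{a_AT}$ with $T$ large. Then $x_B+q=1$ and

$$\dot x_B=1-x_B-e^{-a_A(t-T)}x_B^{a_B}.$$

Up to the time $t_1\equiv T-a_B\ln4$, the exponential is at least $4^{a_B}$, so $x_B(t_1)\le1/4$. For $t\ge T+2$ we have $\dot x_B\ge1-e^{-2}-x_B$. Hence, at $t_2\equiv T+4$,

$$x_B(t_2)\ge(1-e^{-2})^2>1/2.$$

Again $t_2/t_1\to1$ as $T\to\infty$.

*Case 3: $\mathcal C$ contains two species $A$ and $B$.* Multiply the constants of the added reactions into $A$ by $1+\varepsilon$, where $0<|\varepsilon|<1$. Take $k=1$, $q(0)=0$, and $x_i(0)=|v_i|$ for $i\in\mathcal C$. With $z_i\equiv x_i/|v_i|$,

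$$\dot z_A=(1+\varepsilon)q-R,\qquad\dot z_i=q-R\quad(i\in\mathcal C\setminus\{A\}).$$

Thus $z_i=z_B$ for $i\in\mathcal C\setminus\{A\}$, and $z_A-z_B=\varepsilon\int_0^tq\,ds$. Since the masses are bounded, $q$ is integrable on $[0,\infty)$, and then so is $R$. It follows that $z_A$ and $z_B$ converge. So do $q=1-\sum_{i\in\mathcal C}x_i$ and $R$, and by integrability their limits are zero. Hence the smaller of $z_A$ and $z_B$ tends to zero.

If $\varepsilon>0$, this gives $x_B\to0$. If $\varepsilon<0$, it gives $x_A\to0$, and therefore $x_B\to|v_B|/(1-|v_A|)$. The gap between these limits of $x_B$ does not depend on $|\varepsilon|$. $\square$

The theorem does not say that every individual network with two reactants lacks uniform convergence. It says that first-order side reactions can always destroy it.

### 5.2 Convergence of state relaxations

On a bounded horizon and a fixed parameter box, state relaxations can converge with order two [14]. That order cannot be made uniform, even when Theorem 4.6 applies.

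**Theorem 5.3.** *Let $m\ge2$ and $d\equiv2^{m-1}$. For the closed mass-action network*

$$X_1\to Z,\qquad2X_j\rightleftharpoons X_{j+1}\quad(1\le j<m),$$

*no state relaxations converge uniformly with order greater than $d/(d-1)$. In particular, the order is at most $4/3$ when $m=3$, and no order above one holds for all $m$.*

*Proof.* For small $\varepsilon>0$, write $x_j=\varepsilon u_j$ for $j<m$ and $x_m=u_m$. Choose the rate constants so that the mass flow from $X_1$ to $Z$ is $pu_1$ and the net mass flow from $X_j$ to $X_{j+1}$ is

$$J_j=(u_j^2-u_{j+1})/\varepsilon.$$

Start with all $u_j=1$ and no $Z$. The total mass is at most $2$.

The vector $(\dot x_1,\dots,\dot x_m)$ is initially nonpositive and solves a linear system with nonnegative off-diagonal entries, so it remains nonpositive. Hence $0\le u_j\le1$ and $J_j=\sum_{i=j+1}^m\dot x_i\le0$. Integrating,

$$\int_0^\infty|u_j^2-u_{j+1}|\,dt=\varepsilon\int_0^\infty|J_j|\,dt\le2\varepsilon.$$

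Let $\mu\equiv\sum_{j\le m}x_j$. Then $\dot\mu=-pu_1$ and

$$|u_1-\mu^{1/d}|^d\le|u_1^d-\mu|\le d\sum_{j<m}|u_j^2-u_{j+1}|+m\varepsilon.$$

Thus $\mu$ solves $\dot\mu=-p\mu^{1/d}$ up to an error that tends to zero in $L^1$ on bounded intervals as $\varepsilon\to0$. The right-hand side of this equation is nonincreasing in $\mu$. Therefore $\mu$, and with it $x_m$, converges to the solution with initial value $1$, which is

$$\Big(1-\tfrac{d-1}{d}\,pt\Big)_+^{d/(d-1)}.$$

At $t=d/(d-1)$ this equals $(1-p)_+^{d/(d-1)}$.

Now let $p$ range over $[1-h,1+h]$ with $0<h\le1/2$, and keep the other rate constants fixed. The relative width is at most $3h$. At $p=1$, any relaxations of $x_m(t,\cdot)$ satisfy

$$x_m^{cc}-x_m^{cv}\ge\tfrac12\big[x_m(t,1-h)+x_m(t,1+h)\big]-x_m(t,1).$$

The right side tends to $\frac12h^{d/(d-1)}$ as $\varepsilon\to0$. Uniform convergence with order $\gamma$ would give $\frac12h^{d/(d-1)}\le2\tau(3h)^\gamma$ for all small $h$. Hence $\gamma\le d/(d-1)$. $\square$

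**Remark 5.4.** The relaxations of [16] stay inside the state bounds supplied to them. If they are supplied with the bounds of Definition 4.1, they inherit (4.6) for all time. Under the assumptions of [14, Corollary 5.21], they also retain second-order convergence on each bounded horizon.

## 6 Examples and discussion

### 6.1 Comparison with Harrison's method

Consider $A\rightleftharpoons B$ with $\mathbf x_0=(\frac12,\frac12)$ and both rate constants in $[k,(1+\varepsilon)k]$. In the original variables, Harrison's upper bounds are equal by symmetry and satisfy $\dot x^U=(1+\varepsilon)kx^U-kx^U$. Thus $x^U=\frac12e^{\varepsilon kt}$. The lumped system instead gives

$$\frac1{2+\varepsilon}\le y^L_{\{A\}}(t)\le y^U_{\{A\}}(t)\le\frac{1+\varepsilon}{2+\varepsilon}$$

for all $t$ and $k$. For two species, this is the familiar gain from a conservation law [15]. Theorem 4.6 extends the gain to networks whose fast subsystems conserve mass only approximately and change as the concentrations evolve. These subsystems need not be identified.

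### 6.2 Size of the prefactor

For nonlinear networks, the constant in (4.6) must grow at least exponentially with $n$. Feed species $1$ at rate $p$ and remove it at rate $x_1$. For $i<n$, transfer mass from $i$ to $i+1$ at rate $x_i^2$ and back at rate $x_{i+1}$. Here $\alpha=1$ and $\beta=2$, and the steady state is $x_i=p^{2^{i-1}}$.

At $p=1$ this steady state is exponentially stable, because its Jacobian is a compartmental matrix in which every species is connected to the outflow [9]. Take $\mathbf x_0=\mathbf 1$ and $p\in[1,e^\theta]$ with $\theta$ small. Any state bounds then have limiting width at least $2^{n-1}\theta$. Using the constant reference solution in (4.6) gives $C\ge2^{n-2}/n$. The constant proved in Section 4 is far larger than this.

### 6.3 Branch-and-bound

**Corollary 6.1.** *Consider (3.1) under Assumption 3.1, with no feeds and a fixed initial state satisfying $\|\mathbf x_0\|_1\le1$. Let the objective be a function of the states at finitely many times. Suppose that it has an inclusion function whose width is at most $L$ times the largest width of its arguments. For a tolerance $\varepsilon>0$, put $\theta_\varepsilon\equiv\min\{1,\varepsilon/(2CL)\}$. Run branch-and-bound over $P$ with the lumped bounding system, evaluating one point per box and bisecting an edge of largest relative width at its geometric mean. It terminates with at most*

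$$\prod_{r=1}^{n_p}\max\Big\{1,\ \frac{2\ln(p_r^U/p_r^L)}{\theta_\varepsilon}\Big\}$$

*leaves, whatever the sampling times and the magnitudes of the rate constants.*

*Proof.* By (4.6), the lower bound on a box of relative width at most $\theta_\varepsilon$ is within $\varepsilon$ of the objective at every point of the box. Such a box is fathomed. An edge is therefore split only if its logarithmic length exceeds $\theta_\varepsilon$, and each half has logarithmic length greater than $\theta_\varepsilon/2$. Comparing logarithmic volumes in the nondegenerate coordinates gives the count. $\square$

The corollary counts boxes. It does not address the cost of integrating the auxiliary ODEs, which may be stiff.

## 7 Conclusion

For single-reactant kinetics with orders in a fixed positive range, the growth of the first-order prefactor with time and stiffness comes from the variables in which the differential inequalities are written. It disappears when Harrison's method is applied to all lumps. Among closed mass-action networks, this class is exactly the one in which uniform convergence survives first-order side reactions. Within it, order one is the best uniform order common to all networks.

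Three questions remain. The true size of the prefactor lies between the exponential lower bound of Section 6.2 and the much larger constant of Theorem 4.6. The lumped system has exponentially many equations. Estimate (4.2) gives valid bounds from only $n+1$ ODEs, but its constants are pessimistic, and a small system that needs no such constants would be more useful. Finally, the best uniform order for an individual network has not been determined.

## A Supporting lemmas and proofs

Throughout this appendix, $\|\cdot\|$ is polyhedral with functionals $\ell_1,\dots,\ell_N$, and $\mathbf x$ is a nonexpansive curve. We say that $\ell_a$ *norms* $\mathbf z$ if $\ell_a(\mathbf z)=\|\mathbf z\|$. For $I=[s,t]$, the length and chord of the corresponding arc are

$$L(I)\equiv\int_s^t\|\dot{\mathbf x}\|\,d\sigma,\qquad c(I)\equiv\|\mathbf x(t)-\mathbf x(s)\|.$$

Time shifts of $\mathbf x$ are nonexpansive, so a statement about $[s,t]$ need only be proved for $[0,T]$.

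Pigeonhole arguments on norming functionals are familiar from the theory of periodic points of nonexpansive maps [11]. The idea of controlling length through distances to later points, combined with a Ramsey-type selection, comes from work on self-contracted curves [18, 24]. Those theorems require the distance to every later point to be nonincreasing, which is not assumed here.

### A.1 Decay of the speed

**Lemma A.1.** *For every $T>0$, $\;T\|\dot{\mathbf x}(T)\|\le6N^2\operatorname{diam}\mathbf x([0,T])$.*

*Proof.* Let $D(s,h)\equiv\|\mathbf x(s+h)-\mathbf x(s)\|$, which is nonincreasing in $s$. We first show that, whenever $s\ge h>0$, there is $r\in[h/N,h]$ with

$$D(s,h)\le\tfrac12\big[D(s-h,h+r)+D(s-h,h-r)\big].\tag{A.1}$$

Consider $N+1$ equally spaced times from $s-h$ to $s$. At two of them, $\sigma$ and $\sigma+r$, the increment $\mathbf x(\cdot+h)-\mathbf x(\cdot)$ is normed by the same functional $\ell$. Regrouping the four terms gives

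$$\begin{aligned}2D(s,h)&\le D(\sigma,h)+D(\sigma+r,h)\\&=\ell\big(\mathbf x(\sigma+r+h)-\mathbf x(\sigma)\big)+\ell\big(\mathbf x(\sigma+h)-\mathbf x(\sigma+r)\big)\\&\le D(\sigma,h+r)+D(\sigma+r,h-r).\end{aligned}$$

Since $\sigma\ge s-h$, (A.1) follows.

Let $R\equiv\operatorname{diam}\mathbf x([0,T])$, $K\equiv3N^2$, and $W(s,h)\equiv Kh/(Kh+s)$. We claim that

$$D(s,h)\le2R\,W(s,h)\qquad\text{for }s\ge0,\ h>0,\ s+h\le T.\tag{A.2}$$

Suppose not. Since $D(s,h)\le h\|\dot{\mathbf x}(0)\|$, the function $D-2RW$ attains a positive maximum on this set at some $(s,h)$. There $R>0$ and $W<1/2$, because $D\le R$. Hence $s>Kh$.

Take $r$ from (A.1), and put $B\equiv Kh+s-h$. Then $(s-h)/B\ge1/3$ and $K^2r^2\ge3Kh^2$. Therefore

$$\begin{aligned}\tfrac12\sum_\pm\big[1-W(s-h,h\pm r)\big]&=\frac{(s-h)B}{B^2-K^2r^2}\ge\frac{s-h}B\Big(1+\frac{K^2r^2}{B^2}\Big)\\&>\frac{s-h}B+\frac{Kh^2}{B(B+h)}=1-W(s,h).\end{aligned}$$

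Together with (A.1), this shows that the value of $D-2RW$ at $(s,h)$ is strictly less than its average over the two points $(s-h,h\pm r)$. Each of these points either lies in the set in (A.2) or has second coordinate zero, where $D-2RW=0$. This contradicts maximality and proves (A.2).

Set $s=T-h$ in (A.2), divide by $h$, and let $h\to0$. $\square$

### A.2 Distances to a later point

For $\sigma\le t$, let $d_t(\sigma)\equiv\|\mathbf x(t)-\mathbf x(\sigma)\|$. This is a Lipschitz function of $\sigma$. Put $A\equiv865N^4$.

**Lemma A.2.** *For every $I=[s,t]$,*

$$\operatorname{diam}\mathbf x(I)\le A\,c(I)\qquad\text{and}\qquad\int_I|\dot d_t|\,d\sigma\le A\,c(I).$$

*Proof.* Take $I=[0,T]$, and write $c\equiv c(I)$ and $R\equiv\operatorname{diam}\mathbf x(I)$. Nonexpansiveness gives $\|\mathbf x(\sigma+jT)-\mathbf x(\sigma)\|\le jc$ for all $\sigma\ge0$ and all integers $j\ge0$. With $m\equiv12N^2$, it follows that

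$$\operatorname{diam}\mathbf x([0,mT])\le R+2mc,\qquad\operatorname{diam}\mathbf x([mT,(m+1)T])\ge R-2mc.$$

The speed is nonincreasing, so Lemma A.1 yields

$$R-2mc\le T\|\dot{\mathbf x}(mT)\|\le\tfrac12(R+2mc).$$

Thus $R\le72N^2c$, which proves the first claim. Applying Lemma A.1 again gives $T\|\dot{\mathbf x}(T)\|\le432N^4c$.

For $h\ge0$ and $\sigma+h\le T$,

$$d_T(\sigma+h)\le\|\mathbf x(T+h)-\mathbf x(\sigma+h)\|+\|\mathbf x(T+h)-\mathbf x(T)\|\le d_T(\sigma)+h\|\dot{\mathbf x}(T)\|.$$

Hence $\dot d_T\le\|\dot{\mathbf x}(T)\|$ almost everywhere. Since $\int_I\dot d_T\,d\sigma=-c$,

$$\int_I|\dot d_T|\,d\sigma=c+2\int_I(\dot d_T)_+\,d\sigma\le c+2T\|\dot{\mathbf x}(T)\|\le Ac.\qquad\square$$

**Lemma A.3.** *Let $k\equiv2^N$. For any points $\mathbf z_0,\dots,\mathbf z_k$, there are indices $i<j<m$ such that*

$$\|\mathbf z_i-\mathbf z_m\|=\|\mathbf z_i-\mathbf z_j\|+\|\mathbf z_j-\mathbf z_m\|.$$

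*Proof.* For $i<j$, choose an index $a(i,j)$ such that $\ell_{a(i,j)}$ norms $\mathbf z_i-\mathbf z_j$. Let $\mathcal A_i\equiv\{a(i,m):m>i\}$. These are $2^N+1$ subsets of $\{1,\dots,N\}$, so $\mathcal A_i=\mathcal A_j$ for some $i<j$. Then $a(i,j)=a(j,m)$ for some $m>j$. Applying this functional to $\mathbf z_i-\mathbf z_m$ gives the inequality "$\ge$", and the triangle inequality gives the reverse. $\square$

### A.3 Proof of Theorem 4.5

*Proof.* It suffices to consider $I_0=[0,T]$ with $T>0$ and $\dot{\mathbf x}(T)\ne\mathbf 0$. Indeed, the curve is constant once its speed vanishes, so the remaining cases follow by continuity in $T$. Let

$$k\equiv2^N,\qquad M_j\equiv(20A)^{k+1-j}\quad(0\le j\le k),$$

so that $M_0=\Lambda_N$. Suppose, for a contradiction, that $L(I_0)>M_0\,c(I_0)$.

*Step 1: critical intervals.* For $M>2$, call an interval $[s,t]\subset I_0$ with $s<t$ *$M$-critical* if

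$$L([s,t])=M\,c([s,t])\qquad\text{and}\qquad L([\sigma,t])\le M\,c([\sigma,t]),\quad\forall\sigma\in[s,t].$$

We claim that every closed interval $J\subset I_0$ can be partitioned into finitely many $M$-critical intervals and one remainder $J'$, possibly a point, with $L(J')\le M\,c(J')$.

The derivative $\dot{\mathbf x}$ is continuous and nonzero on $I_0$. Hence there is $h_0>0$ such that $0<L\le2c$ on every nondegenerate subinterval of duration at most $h_0$. Let $t$ be the right endpoint of $J$. If some $s<t$ in $J$ has $L([s,t])\ge M\,c([s,t])$, there is a largest such $s$, and $t-s\ge h_0$. By continuity, $[s,t]$ is $M$-critical. Remove it and repeat. The process ends after finitely many steps and leaves a remainder as claimed.

*Step 2: nested intervals.* We construct intervals $I_0\supset I_1\supset\dots\supset I_k$ with right endpoints $t_0,\dots,t_k$. Let $G_j\equiv\sum_{i\le j}|\dot d_{t_i}|$ on $I_j$. The construction maintains

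$$L(I_j)\ge M_j\,c(I_j),\qquad\int_{I_j}G_j\,d\sigma\le\frac{2A}{M_j}L(I_j).\tag{A.3}$$

For $j=0$, this follows from Lemma A.2.

Given $I_j$ with $j<k$, let $J$ be its initial part of arc length $L(I_j)/2$. Partition $J$ as in Step 1 with $M=M_{j+1}$. By Lemma A.2 and (A.3), the remainder has arc length at most

$$M_{j+1}\operatorname{diam}\mathbf x(I_j)\le\frac{M_{j+1}A}{M_j}L(I_j)=\frac{L(I_j)}{20}.$$

The critical intervals therefore have total arc length at least $L(I_j)/4$. By (A.3) and averaging, one of them, which we call $I_{j+1}$, satisfies

$$\int_{I_{j+1}}G_j\,d\sigma\le\frac{8A}{M_j}L(I_{j+1})=\frac25\,\frac{L(I_{j+1})}{M_{j+1}}.\tag{A.4}$$

By Lemma A.2, the integral of $|\dot d_{t_{j+1}}|$ over $I_{j+1}$ is at most $A\,L(I_{j+1})/M_{j+1}$. Adding this to (A.4) gives (A.3) for $j+1$.

*Step 3: contradiction.* Apply Lemma A.3 to $\mathbf x(t_0),\dots,\mathbf x(t_k)$. It gives $i<j<m$ with

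$$\|\mathbf x(t_j)-\mathbf x(t_m)\|=d_{t_i}(t_m)-d_{t_i}(t_j).$$

Both $t_m$ and $t_j$ lie in $I_j$, and $i\le j-1$. By (A.4), the right side is at most

$$\int_{I_j}G_{j-1}\,d\sigma\le\frac25\,\frac{L(I_j)}{M_j}.$$

On the other hand, $I_j$ is $M_j$-critical because $j\ge1$, and $t_m$ lies in its first half by arc length. The left side is therefore at least

$$\frac{L([t_m,t_j])}{M_j}\ge\frac12\,\frac{L(I_j)}{M_j}.$$

Since $L(I_j)>0$, these two estimates are incompatible. $\square$
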